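# The $V_\alpha$ Generalization Bound via a Single Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem of Momeni Hamaneh, Mojahedian and Yassaee bounds the expected generalization gap by a loss moment times the correlation measure $V_\alpha$. We give a short, self-contained proof for every $\alpha\in[1,\infty]$. At a fixed hypothesis, the bound involves the centered norms of two random variables, the empirical risk and the output density. By a known identity, the gap is minus the integral of their covariance. The proof needs no conditional law of the data, no Bayes' rule and no likelihood ratio, and it uses only Fubini's theorem and the arithmetic–geometric mean inequality. The saving over the shortest earlier proof is modest, since both rest on Hölder's inequality. We show that this step cannot be avoided, because the theorem implies it. The covariance also gives a direct proof of the accompanying stability guarantee, without the Efron–Stein inequality, under a weaker moment assumption and with the optimal constant.

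## 1 Introduction

A learning algorithm overfits when it favors hypotheses that happen to look good on its training sample. Information-theoretic bounds limit this effect through the dependence between the sample $S$ and the output $W$. The best-known examples use mutual information (Russo and Zou, 2016; Xu and Raginsky, 2017).

Momeni Hamaneh, Mojahedian and Yassaee (2026), hereafter MMY, use the measure $V_\alpha$ of Mojahedian et al. (2019) instead. Their main result, Theorem 1, comes with two proofs. The first, in their Appendix B.1, conditions on the output, changes measure, centers a likelihood ratio, applies Hölder's inequality and reverses the conditioning by Bayes' rule. The second, their Lemma 2, works with the density of the joint law relative to the product of its marginals. It is the shortest earlier proof we know.

In this paper, we keep the hypothesis $w$ fixed and let only the sample vary. The empirical risk $L_S(w)$ then has mean $L_\mu(w)$, and the output density $p(w|S)$ has mean $p(w)$. The theorem is the usual bound on the covariance of these two variables, integrated over $w$.

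**Contributions.**

1. **A covariance proof of the $V_\alpha$ bound.** We obtain the full theorem from one identity and one scalar inequality. Both endpoints are included, and no lemma of MMY is used.
2. **A limit on further simplification.** The case of one sample and two hypotheses already implies Hölder's inequality. For this reason we prove that inequality in place, rather than cite it.
3. **A shorter and sharper stability argument.** Under adaptive density stability, we improve the generalization bound $\sigma\gamma_n/\sqrt2$ of MMY to $\sigma\gamma_n/2$, using only a first absolute moment of the loss.

## 2 Preliminaries and Related Work

This section fixes notation, credits the ideas we use and recalls $V_\alpha$.

### 2.1 Learning Setup

Let $S=(Z_1,\dots,Z_n)\sim P_S=\mu^{\otimes n}$, and let an algorithm $P_{W|S}$ produce $W\in\mathcal W$. The loss $\ell(w,z)$ is jointly measurable and is $\mu$-integrable for each $w$. Write

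$$
L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad L_\mu(w)=\mathbb E\,L_S(w),\qquad
\overline{\mathrm{gen}}=\mathbb E_{P_{W,S}}\big[L_\mu(W)-L_S(W)\big].
$$

We call $\overline{\mathrm{gen}}$ well-defined when the gap $L_\mu(W)-L_S(W)$ is integrable. Unless indicated otherwise, $\mathbb E$, $\operatorname{Var}$, $\operatorname{Cov}$ and $\|\cdot\|_q$ refer to the sample, with $w$ fixed. The conjugate exponent $\alpha'$ is given by $1/\alpha+1/\alpha'=1$.

### 2.2 Decoupling Inequalities and Covariance Identities

**Hölder decoupling.** Jiao, Han and Weissman (2017, proof of Theorem 3) apply Hölder's inequality to a centered likelihood ratio to bound the bias of a selected measurement. For finitely many hypotheses, their calculation already contains the essential estimate behind the $V_\alpha$ bound. Esposito, Gastpar and Issa (2020) apply Hölder's inequality to the uncentered ratio, one output at a time, and obtain bounds in terms of Sibson's mutual information.

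**Generalization as covariance.** The identity we start from is not new. Gomez-Uribe (2022) expresses the gap through the covariance, across training sets, of the training loss and the parameter density. Shenfeld and Ligett (2023) express the bias of a query as its covariance with a Bayes factor, and relate it to total variation and $\chi^2$ divergence. We use this viewpoint to prove the bound for the whole $V_\alpha$ family.

**Individual samples.** Section 4 treats one training example at a time, following Bu, Zou and Veeravalli (2020) and Shenfeld and Ligett (2023).

### 2.3 The Measure $V_\alpha$

The definition of $V_\alpha$ presupposes a density. Thus, for a $\sigma$-finite measure $\nu$ and a jointly measurable $p\ge0$,

$$
P_{W,S}(dw,ds)=p(w|s)\,\nu(dw)\,P_S(ds).
$$

We write $dw$ for $\nu(dw)$. The marginal density $p(w)=\mathbb E\,p(w|S)$ integrates to one, so it is finite almost everywhere. In the difference form used by Mojahedian et al. (2019) and by MMY (Section 2.3),

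$$
V_\alpha(S;W)=\int\big\|p(w|S)-p(w)\big\|_\alpha\,dw. \tag{1}
$$

Factoring out $p(w)$ gives the ratio form of the definition. Points with $p(w)=0$ contribute to neither form, since there $p(w|S)=0$ almost surely.

This setting loses no generality. It covers discrete and continuous outputs, and the choice $\nu=P_W$ covers every algorithm with $P_{W,S}\ll P_W\otimes P_S$. For other algorithms the ratio defining $V_\alpha$ does not exist, and MMY's theorem makes no finite claim. Within our setting, the bound below also holds with the convention $0\cdot\infty=0$.

## 3 The Covariance Argument

We first prove the bound and then show that its one inequality is indispensable.

### 3.1 The general bound

**Theorem 1 (MMY, Theorem 1).** *Suppose that $\overline{\mathrm{gen}}$ is well-defined. For every $\alpha\in[1,\infty]$,*

$$
|\overline{\mathrm{gen}}|\le \sup_{w\in\mathcal W}\big\|L_S(w)-L_\mu(w)\big\|_{\alpha'}\;V_\alpha(S;W). \tag{2}
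$$

*Proof Sketch.* Integrating over the sample first gives

$$
\overline{\mathrm{gen}}=-\int\operatorname{Cov}\big(L_S(w),\,p(w|S)\big)\,dw. \tag{3}
$$

The covariance has absolute value at most $\|L_S(w)-L_\mu(w)\|_{\alpha'}\,\|p(w|S)-p(w)\|_\alpha$, and the second norm integrates to $V_\alpha(S;W)$. Appendix A.1 proves both steps from first principles. ∎

**Remark 1 (Integrability).** If both factors in (2) are finite, then $\overline{\mathrm{gen}}$ is automatically well-defined. See Appendix A.2.

### 3.2 Equivalence with Hölder's inequality

One might hope for a proof with less analytic content than Hölder's inequality. The next statement shows that any proof of Theorem 1 yields that inequality after a substitution.

**Proposition 1 (Converse).** *Fix $\alpha\in[1,\infty]$. The case $n=1$, $|\mathcal W|=2$ of Theorem 1 implies*

$$
\mathbb E[fh]\le\|f\|_{\alpha'}\|h\|_\alpha
$$

*for all nonnegative random variables $f,h$ on any probability space.*

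*Proof Sketch.* Attach a fair sign to the data point. Let the algorithm guess the sign with bias $h$, and let the loss put stake $f$ on the guess. The three quantities in (2) become $\mathbb E[fh]$, $\|f\|_{\alpha'}$ and $\|h\|_\alpha$. The calculation is in Appendix A.3. ∎

## 4 Variance and Stability Consequences

At $\alpha=2$, both centered norms are standard deviations. If $\operatorname{Var}\ell(w,Z)\le\sigma^2$ for all $w$, then $\operatorname{Var}L_S(w)\le\sigma^2/n$, and (2) gives

$$
|\overline{\mathrm{gen}}|\le\frac{\sigma}{\sqrt n}\int\sqrt{\operatorname{Var}p(w|S)}\,dw.
$$

This is the variance bound of MMY (Theorem 2).

MMY call an algorithm *adaptively density stable* with parameter $\gamma_n$ if

$$
|p(w|s)-p(w|s')|\le\gamma_n\,p(w) \tag{4}
$$

for all $w$ and all datasets $s,s'$ differing in one entry. Their Theorem 4 bounds $V_2$ through the Efron–Stein inequality and deduces $|\overline{\mathrm{gen}}|\le\sigma\gamma_n/\sqrt2$ for $\sigma^2$-subgaussian losses. Since (3) is linear in the empirical risk, the generalization bound can be reached without estimating $V_2$.

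**Theorem 2 (Sharp stability bound).** *Suppose that (4) holds and that $M_1=\sup_w\mathbb E|\ell(w,Z)-L_\mu(w)|$ is finite. Then $\overline{\mathrm{gen}}$ is well-defined and*

$$
|\overline{\mathrm{gen}}|\le\frac{\gamma_nM_1}{2}.
$$

*In particular, $|\overline{\mathrm{gen}}|\le\sigma\gamma_n/2$ for $\sigma^2$-subgaussian losses. Both bounds are attained for every $n$ and every $0<\gamma_n\le2/n$.*

*Proof Sketch.* Split the covariance into its $n$ terms. Viewed as a function of one example, the density stays within $\gamma_np(w)/2$ of a constant, and constants do not affect a covariance. Appendix B gives the details and the extremal example. ∎

## 5 Conclusion and Limitations

The $V_\alpha$ bound is a covariance inequality integrated over the hypothesis space. Table 1 compares the ingredients of the three proofs.

| Ingredient | MMY, Appendix B.1 | MMY, Lemma 2 | This paper |
|---|---|---|---|
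| Conditional law of $S$ given $W$ | used | not used | not used |
| Bayes' rule | used | not used | not used |
| Likelihood ratio | used | used | not used |
| Zero mean of the gap at fixed $w$ | used | used | used |
| Hölder's inequality | invoked | invoked | proved in place |

*Table 1: Ingredients in the proofs of Theorem 1.*

**Limitations.** MMY's Lemma 2 is already very short, and our proof does not replace its mechanism. With $\nu=P_W$, the two arguments estimate the same integral. Relative to that lemma, we have a more economical formulation and not an essentially different proof. Proposition 1 explains why little more can be removed. The more substantial simplification is Theorem 2, which drops a tool and strengthens the conclusion. It concerns only the generalization statement of MMY's Theorem 4, and does not reprove their estimate of $V_2$.

## Appendix A Proofs for Section 3: The Covariance Argument

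### A.1 Proof of Theorem 1 (The General Bound)

For each $w$ with $p(w)<\infty$, put

$$
X=L_\mu(w)-L_S(w),\qquad Y=p(w|S)-p(w),\qquad a=\|X\|_{\alpha'},\qquad b=\|Y\|_\alpha.
$$

The gap is integrable and $\mathbb EX=0$, so Fubini's theorem gives

$$
\overline{\mathrm{gen}}=\int\mathbb E\big[X\,p(w|S)\big]\,dw=\int\mathbb E[XY]\,dw,
$$

which is (3). Since $\int b\,dw=V_\alpha(S;W)$, it remains to check that

$$
\mathbb E|XY|\le ab. \tag{5}
$$

This is clear if $a$ or $b$ is zero or infinite. If $\alpha\in\{1,\infty\}$, bound one factor by its essential supremum. Otherwise, the weighted arithmetic–geometric mean inequality $u^{1/\alpha'}v^{1/\alpha}\le u/\alpha'+v/\alpha$, valid for $u,v\ge0$, gives

$$
\mathbb E\frac{|XY|}{ab}\le\frac1{\alpha'}\,\mathbb E\frac{|X|^{\alpha'}}{a^{\alpha'}}+\frac1\alpha\,\mathbb E\frac{|Y|^\alpha}{b^\alpha}=1. \qquad\blacksquare
$$

### A.2 Proof of Remark 1 (Integrability)

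Keep the notation above and let $K=\sup_w\|X\|_{\alpha'}$. The proof of (5) applies to any two random variables and does not use integrability of the gap. Applied to $X$ and the constant $1$, it gives $\mathbb E|X|\le K$. By Tonelli's theorem and $p(w|S)\le p(w)+|Y|$,

$$
\mathbb E_{P_{W,S}}\big|L_\mu(W)-L_S(W)\big|
\le\int\big(p(w)\,\mathbb E|X|+\mathbb E|XY|\big)\,dw
\le K\big(1+V_\alpha(S;W)\big)<\infty. \qquad\blacksquare
$$

### A.3 Proof of Proposition 1 (The Converse)

First let $f,h$ be bounded, and rescale so that $h\le1$. Draw $\omega$ from the given probability space and an independent uniform sign $\xi$. Take $S=Z=(\omega,\xi)$ and $\mathcal W=\{-1,1\}$ with counting measure, and set

$$
p(w|Z)=\frac{1+w\xi h(\omega)}2,\qquad \ell(w,Z)=-w\xi f(\omega).
$$

Then $p(w)=1/2$ and $L_\mu(w)=0$. Consequently,

$$
\overline{\mathrm{gen}}=\sum_{w=\pm1}\mathbb E\Big[w\xi f\,\frac{1+w\xi h}{2}\Big]=\mathbb E[fh],
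\qquad
V_\alpha(S;W)=\sum_{w=\pm1}\Big\|\frac{w\xi h}2\Big\|_\alpha=\|h\|_\alpha,
$$

and $\|L_S(w)-L_\mu(w)\|_{\alpha'}=\|f\|_{\alpha'}$ for both values of $w$. Thus (2) is the asserted inequality.

For general $f,h$, apply this to $\min(f,k)$ and $\min(h,k)$, whose norms are at most those of $f$ and $h$. Monotone convergence as $k\to\infty$ finishes the proof. ∎

## Appendix B Proofs for Section 4: Variance and Stability Consequences

### B.1 Proof of Theorem 2 (Sharp Stability Bound)

**Step 1: Integrability.** Changing entries one at a time in (4) gives $p(w|s)\le p(w|s')+n\gamma_np(w)$ for all datasets $s,s'$. Averaging over $s'$ yields $p(w|s)\le(1+n\gamma_n)p(w)$. The expected absolute gap is therefore at most $(1+n\gamma_n)M_1$, so (3) applies.

**Step 2: One example at a time.** Fix $w$ with $p(w)<\infty$. Let $p_i(z)$ be the average of $p(w|S)$ over all entries except the $i$th, which is set to $z$. By (4), any two values of $p_i$ differ by at most $\gamma_np(w)$. Hence $|p_i-m_i|\le\gamma_np(w)/2$, where $m_i=(\sup p_i+\inf p_i)/2$. Since $\ell(w,Z_i)-L_\mu(w)$ is centered and depends only on $Z_i$,

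$$
\big|\operatorname{Cov}\big(\ell(w,Z_i),p(w|S)\big)\big|
=\big|\mathbb E\big[(\ell(w,Z_i)-L_\mu(w))\,(p_i(Z_i)-m_i)\big]\big|
\le\frac{\gamma_nM_1}{2}\,p(w).
$$

Averaging over $i$ and integrating over $w$ in (3) gives $|\overline{\mathrm{gen}}|\le\gamma_nM_1/2$. A $\sigma^2$-subgaussian loss has variance at most $\sigma^2$, so in that case $M_1\le\sigma$.

**Step 3: Equality.** Let the $Z_i$ be uniform signs and $\mathcal W=\{-1,1\}$, and set

$$
\ell(w,z)=-wz,\qquad p(w|s)=\frac12+\frac{\gamma_n}{4}\,w\sum_{i=1}^nz_i.
$$

For $0<\gamma_n\le2/n$, this is a probability mass function with $p(w)=1/2$. Changing one entry changes it by $\gamma_n/2=\gamma_np(w)$, so (4) holds. The loss is a uniform sign, so it is $1$-subgaussian with $M_1=1$. Finally,

$$
\overline{\mathrm{gen}}=\sum_{w=\pm1}\frac{\gamma_n}{4n}\,\mathbb E\Big[\Big(\sum_{i=1}^nZ_i\Big)^2\Big]=\frac{\gamma_n}{2}. \qquad\blacksquare
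$$
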